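# Linearly Convergent Frank-Wolfe from a Single Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Pedregosa, Négiar, Askari and Jaggi showed that Away-steps Frank-Wolfe, Pairwise Frank-Wolfe and Matching Pursuit converge linearly on strongly convex objectives, even with backtracking step-sizes and approximate linear subproblems. Known proofs of such rates have two laborious parts. One is a geometric inequality for the pyramidal width, obtained by descending through the faces of the domain or by passing through the facial distance. The other is a case analysis on the step-size. We give a self-contained proof that simplifies both. The geometric inequality follows from the definition of the pyramidal width after one projection onto a cone. One trial step-size then gives the rate for every good step of all three methods. We recover the theorem in full, with a slightly better constant for the Pairwise variant.

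## 1 Introduction

Frank-Wolfe (FW) methods and Matching Pursuit (MP) address the problem

$$\boxed{\ \underset{x\in\mathcal D}{\text{minimize}}\ \ f(x)\ }\tag{OPT}$$

over a domain generated by a bounded, possibly infinite, set of *atoms* $\mathcal A\subset\mathbb R^p$. The domain is the convex hull $\mathcal D=\operatorname{conv}(\mathcal A)$ for FW and the linear span $\mathcal D=\operatorname{lin}(\mathcal A)$ for MP.

Pedregosa et al. (2020) introduced backtracking versions of Away-steps FW, Pairwise FW and MP, called AdaAFW, AdaPFW and AdaMP. Their main result (Theorem 4) is that, for strongly convex $f$, each "good" step contracts the suboptimality by an explicit factor. The factor involves a local Lipschitz estimate, the accuracy of the subproblems and a width of $\mathcal A$.

Two things make a complete proof long. The first is that the pyramidal width only controls *feasible* directions, while the negative gradient is usually infeasible. Pedregosa et al. cite Lacoste-Julien and Jaggi (2015) for the result that bridges this gap. The second is that good steps are split into cases according to whether the step-size is clipped, and MP needs a separate argument with atomic norms.

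Our **main contribution** is a short proof of this theorem from the definitions. It rests on two observations.

1. Project the negative gradient onto the cone of feasible directions. The residual exposes a face that contains the active set and in which the projection is feasible. The residual is orthogonal to that face, so the definition of the pyramidal width applies at once.
2. The quadratic that bounds the progress from below is a rescaled copy of the quadratic that bounds the suboptimality from above. Neither has to be optimized, so no cases arise.

We recall the methods in §2, and state and discuss the result in §3. For finitely many atoms, the entire proof consists of Appendices B and C.

### 1.1 Related work

Table 1 lists the closest proofs that we know.

| Work | Route to the geometric inequality | Good steps | Backtracking, inexact subproblems and MP |
|---|---|---|---|
| *This work* | one projection | one computation | ✓ |
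| Pedregosa et al. (2020) | cited | cases, and a separate MP proof | ✓ |
| Lacoste-Julien and Jaggi (2015) | projections onto faces of decreasing dimension | cases | ✗ |
| Peña and Rodríguez (2019) | LP duality, facial distance, equality of the two constants | cases | ✗ |
| Rinaldi and Zeffiro (2020) | projection, longest feasible step, cited equality of the two constants | cases | ✗ |

**Table 1: Proofs of linear rates in terms of the pyramidal width.**

The pyramidal width and the geometric inequality (our Lemma 1) are due to Lacoste-Julien and Jaggi (2015, Theorem 3). They show that, when a direction is infeasible, the feasible direction best aligned with it lies on a facet. They project onto the span of that facet and repeat until the direction becomes feasible. We keep their aim of reaching a face where the definition applies, but we write that face down directly.

Peña and Rodríguez (2019) prove the inequality with a different constant, the *facial distance*. They then show that this constant equals the pyramidal width. Braun et al. (2022, Proposition 2.31) prove directly that the facial distance is the best constant in the inequality. Rinaldi and Zeffiro (2020, Lemma 3.1) use the same cone projection as we do, and inequality (7) below is their statement. They derive it from a lemma on maximal feasible step-sizes and the theorem of Peña and Rodríguez. Recent analyses, such as that of Takahashi and Takeda (2026), still quote the geometric inequality and then distinguish cases.

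Comparing an upper and a lower quadratic model by rescaling the step is a familiar device for proximal and Newton-type methods (Karimi et al., 2016; Karimireddy et al., 2018). The ratio $\theta$ to which we apply it is a version of the quantity $\gamma^{A}(x,x^\star)$ of Lacoste-Julien and Jaggi (2015). The minimal directional width and its use for MP come from Locatello et al. (2017).

**Notation.** The norm is Euclidean. We write $\mathcal B=\mathcal A\cup-\mathcal A$, $\operatorname{diam}(\mathcal A)=\sup_{s,v\in\mathcal A}\|s-v\|$ and $\operatorname{radius}(\mathcal A)=\sup_{s\in\mathcal A}\|s\|$. An *active set* of $x$ is a finite set $\mathcal S\subseteq\mathcal A$ such that $x$ is a convex combination of $\mathcal S$ with all weights positive. A convex set counts as a face of itself. We assume that $\mathcal D$ is not a single point, that $\nabla f$ is $L$-Lipschitz on $\mathcal D$, and that $f$ is $\mu$-strongly convex there:

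$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2\qquad\text{for all }x,y\in\mathcal D.\tag{1}$$

## 2 Methods

This section recalls the algorithms of Pedregosa et al. (2020). Each starts from an atom $x_0$ and iterates $x_{t+1}=x_t+\gamma_td_t$. We set $r_t=-\nabla f(x_t)$ and $g_t=\langle r_t,d_t\rangle$. The algorithms stop once $g_t$ is at most a nonnegative tolerance, so $g_t>0$ at every step that is taken.

### 2.1 Update direction

Fix a subproblem quality $\delta\in(0,1]$. The FW variants maintain an active set $\mathcal S_t$ of $x_t$ with weights $\alpha_{v,t}$, starting from $\mathcal S_0=\{x_0\}$. They pick $s_t\in\mathcal A$ and $v_t\in\mathcal S_t$ with

$$\langle r_t,s_t-x_t\rangle\ge\delta\sup_{s\in\mathcal A}\langle r_t,s-x_t\rangle,\qquad \langle r_t,x_t-v_t\rangle\ge\delta\max_{v\in\mathcal S_t}\langle r_t,x_t-v\rangle.\tag{2}$$

The direction and the largest allowed step-size are as follows.

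- **AdaAFW** takes whichever of $s_t-x_t$ and $x_t-v_t$ has the larger inner product with $r_t$. It sets $\gamma_t^{\max}=1$ for the first and $\gamma_t^{\max}=\alpha_{v_t,t}/(1-\alpha_{v_t,t})$ for the second.
- **AdaPFW** takes $d_t=s_t-v_t$ and $\gamma_t^{\max}=\alpha_{v_t,t}$.
- **AdaMP** takes any $d_t\in\mathcal B$ with $\langle r_t,d_t\rangle\ge\delta\sup_{s\in\mathcal B}\langle r_t,s\rangle$, and $\gamma_t^{\max}=\infty$.

In the FW variants, the new weights are read off by expanding $x_t+\gamma_td_t$ in the atoms. The bound $\gamma_t\le\gamma_t^{\max}$ keeps them nonnegative, and atoms of weight zero leave the active set.

### 2.2 Backtracking line-search

Fix $L_{-1}>0$ and $0<\eta\le1<\tau$. The line-search starts from an estimate in $[\eta L_{t-1},L_{t-1}]$ and multiplies it by $\tau$ until it finds a value $L_t$ for which

$$\gamma_t=\min\Big\{\frac{g_t}{L_t\|d_t\|^2},\,\gamma_t^{\max}\Big\}\quad\text{satisfies}\quad f(x_{t+1})\le f(x_t)-\gamma_tg_t+\frac{L_t}{2}\gamma_t^2\|d_t\|^2.\tag{3}$$

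By smoothness, any estimate that is at least $L$ passes this test. The search therefore terminates, and $L_t\le\max\{\tau L,L_{-1}\}$ by induction.

## 3 Analysis

**Notation.** We follow the conventions of Pedregosa et al. (2020).

- The *suboptimality* is $h_t=f(x_t)-\inf_{\mathcal D}f$.
- Step $t$ is *bad* if $\gamma_t=\gamma_t^{\max}<1$, and *good* otherwise. $N_t$ is the number of good steps among the first $t$.
- $\operatorname{PWidth}$ and $\operatorname{mDW}$ are the pyramidal width and the minimal directional width, defined in Appendix A.

### 3.1 Strongly convex objectives

**Theorem 1.** *Let $f$ be $\mu$-strongly convex. Every step of AdaAFW, AdaPFW and AdaMP strictly decreases $f$, and every good step satisfies*

$$h_{t+1}\le(1-\delta^2\rho_t)\,h_t,$$

*where*

$$\begin{aligned}
\rho_t&=\frac{\mu}{4L_t}\Big(\frac{\operatorname{PWidth}(\mathcal A)}{\operatorname{diam}(\mathcal A)}\Big)^2&&\text{for AdaAFW},\\
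\rho_t&=\frac{\mu}{L_t}\Big(\frac{\operatorname{PWidth}(\mathcal A)}{\operatorname{diam}(\mathcal A)}\Big)^2&&\text{for AdaPFW},\\
\rho_t&=\frac{\mu}{L_t}\Big(\frac{\operatorname{mDW}(\mathcal B)}{\operatorname{radius}(\mathcal A)}\Big)^2&&\text{for AdaMP}.
\end{aligned}$$

The usual count of bad steps turns this into a global rate.

**Corollary 1.** *Let $\rho$ be $\rho_t$ with $L_t$ replaced by $\max\{\tau L,L_{-1}\}$. Then $h_t\le(1-\delta^2\rho)^{N_t}h_0$. Here $N_t=t$ for AdaMP, $N_t\ge t/2$ for AdaAFW, and $N_t\ge t/(3|\mathcal A|!+1)$ for AdaPFW with finite $\mathcal A$. The constant $\rho$ is positive for AdaMP, and it is positive for the FW variants when $\mathcal A$ is finite.*

### 3.2 Discussion

*Strength of the result.* Theorem 1 contains Theorem 4 of Pedregosa et al. (2020), as well as the versions 4.A and 4.B in their appendix. The AdaAFW and AdaMP constants are the same as theirs. For MP, their main text writes $\operatorname{mDW}(\mathcal A)$ with the atoms understood to be symmetric, and their Theorem 4.B writes $\operatorname{mDW}(\mathcal B)$ as we do. For AdaPFW, our $\delta^2\rho_t$ replaces $\delta^2\rho_t/4$ in their Theorem 4 and $\min\{\delta/2,\delta^2\rho_t\}$ in their Theorem 4.A. Rinaldi and Zeffiro (2020, Corollary 3.1) already have this Pairwise constant for unclipped steps with $\delta=1$ and $L_t=L$.

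*The geometric inequality.* Compared with Lacoste-Julien and Jaggi (2015), we need neither a lemma on angles and facets nor an iteration over faces. The facial-distance route begins with an argument that is itself short, but that argument gives the inequality for a differently defined constant. To reach the stated theorem, one must also prove that this constant is at least the pyramidal width. Peña and Rodríguez (2019, Theorems 1 and 2) do so by analyzing a closest pair of points between a face and the hull of the remaining atoms. Lemma 1 replaces both stages, and it uses only the optimality condition of a projection.

*The descent argument.* We use no geometric strong convexity constant and no atomic norm. Clipped and unclipped good steps, for all three methods, are covered by the same line (12). This is also why no minimum appears in the Pairwise rate.

*Infinite sets of atoms.* The geometric results cited above are stated for finite $\mathcal A$, whereas (OPT) allows any bounded $\mathcal A$. Appendix D covers the difference by showing that a positive pyramidal width forces the domain to be a polytope.

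## 4 Conclusion and Future Work

The linear rates of AdaAFW, AdaPFW and AdaMP follow from one projection and one rescaling of the step-size. Our argument concerns the progress of good steps and leaves the factorial bound on the bad steps of AdaPFW unchanged. Reducing that bound is the natural next question.

---

# Supplementary material

**Outline.**

- Appendix A defines the two widths.
- Appendix B proves the geometric inequality.
- Appendix C proves Theorem 1.
- Appendix D is needed only for the FW variants with infinitely many atoms.
- Appendix E proves Corollary 1.

## Appendix A: Basic definitions

These are the definitions used by Pedregosa et al. (2020), with infima and suprema so that they make sense for infinite $\mathcal A$.

**Definition 1 (Pyramidal width).** Call $(\mathcal K,x,\mathcal S,u)$ *admissible* if $\mathcal K$ is a face of $\operatorname{conv}(\mathcal A)$, $\mathcal S\subseteq\mathcal K\cap\mathcal A$ is an active set of $x$, and $u\in\operatorname{cone}(\mathcal K-x)\setminus\{0\}$. Then

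$$\operatorname{PWidth}(\mathcal A)=\inf_{(\mathcal K,x,\mathcal S,u)\text{ admissible}}\ \ \sup_{s\in\mathcal K\cap\mathcal A,\ v\in\mathcal S}\Big\langle\frac{u}{\|u\|},s-v\Big\rangle.\tag{4}$$

**Definition 2 (Minimal directional width).**

$$\operatorname{mDW}(\mathcal B)=\inf_{u\in\operatorname{lin}(\mathcal A)\setminus\{0\}}\ \sup_{s\in\mathcal B}\Big\langle\frac{u}{\|u\|},s\Big\rangle.\tag{5}$$

Both widths are nonnegative: take $s=v$ in (4), and use $\mathcal B=-\mathcal B$ in (5). By Cauchy-Schwarz, $\operatorname{PWidth}(\mathcal A)\le\operatorname{diam}(\mathcal A)$ and $\operatorname{mDW}(\mathcal B)\le\operatorname{radius}(\mathcal A)$.

## Appendix B: Preliminaries: the key inequality

**Lemma 1.** *Let $\mathcal D=\operatorname{conv}(\mathcal A)$ be a polytope, $\mathcal S$ an active set of $x$, and $r\in\mathbb R^p$. Put $G=\sup_{s\in\mathcal A,\,v\in\mathcal S}\langle r,s-v\rangle$. Then*

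$$\operatorname{PWidth}(\mathcal A)\,\langle r,y-x\rangle\le G\,\|y-x\|\qquad\text{for all }y\in\mathcal D.$$

*Proof.* The cone $\operatorname{cone}(\mathcal D-x)$ is finitely generated, hence closed. Let $u$ be the projection of $r$ onto it, and let $n=r-u$. The optimality conditions of this projection (Moreau, 1962) are

$$\langle n,u\rangle=0,\qquad\langle n,z-x\rangle\le0\quad\text{for all }z\in\mathcal D.\tag{6}$$

In particular $\langle r,y-x\rangle\le\langle u,y-x\rangle\le\|u\|\,\|y-x\|$, so it suffices to show

$$\operatorname{PWidth}(\mathcal A)\,\|u\|\le G.\tag{7}$$

Since $G\ge0$, we may assume $u\ne0$. By (6), the set

$$\mathcal K=\{z\in\mathcal D:\langle n,z-x\rangle=0\}$$

is a face of $\mathcal D$. It contains $\mathcal S$, because the nonpositive numbers $\langle n,v-x\rangle$, $v\in\mathcal S$, average to zero with positive weights. Write $u=\lambda(z-x)$ with $\lambda>0$ and $z\in\mathcal D$. Then $\langle n,u\rangle=0$ says that $z\in\mathcal K$. Hence $(\mathcal K,x,\mathcal S,u)$ is admissible. As $n$ is orthogonal to differences of points of $\mathcal K$,

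$$\operatorname{PWidth}(\mathcal A)\,\|u\|\le\sup_{s\in\mathcal K\cap\mathcal A,\ v\in\mathcal S}\langle u,s-v\rangle=\sup_{s\in\mathcal K\cap\mathcal A,\ v\in\mathcal S}\langle r,s-v\rangle\le G.\qquad\blacksquare$$

## Appendix C: Proof of convergence for strongly convex objectives

Fix a step $t$. The following notation lets us treat the three methods together.

| | $w$ | $R$ | $G$ | $c$ | $I$ |
|---|---|---|---|---|---|
| AdaAFW | $\operatorname{PWidth}(\mathcal A)$ | $\operatorname{diam}(\mathcal A)$ | $\sup_{s\in\mathcal A,v\in\mathcal S_t}\langle r_t,s-v\rangle$ | $\delta/2$ | $[0,1]$ |
| AdaPFW | $\operatorname{PWidth}(\mathcal A)$ | $\operatorname{diam}(\mathcal A)$ | $\sup_{s\in\mathcal A,v\in\mathcal S_t}\langle r_t,s-v\rangle$ | $\delta$ | $[0,1]$ |
| AdaMP | $\operatorname{mDW}(\mathcal B)$ | $\operatorname{radius}(\mathcal A)$ | $\sup_{s\in\mathcal B}\langle r_t,s\rangle$ | $\delta$ | $[0,\infty)$ |

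> **Theorem 1 (restated).** *Let $\kappa=\mu w^2/(L_tR^2)$. Then $h_{t+1}<h_t$, and $h_{t+1}\le(1-c^2\kappa)h_t$ if step $t$ is good.*

*Proof.* We bound the progress and the suboptimality by two quadratics, and then match them.

*Lower bound on the progress.* We have $\|d_t\|\le R$ and $g_t\ge cG$. For AdaMP, the latter is the rule that selects $d_t$. For the FW variants, the two left-hand sides in (2) sum to at least $\delta G$, and $g_t$ is their sum (AdaPFW) or their maximum (AdaAFW).

Let $q(\xi)=\xi g_t-\frac{L_t}2\xi^2\|d_t\|^2$. By (3), $\gamma_t>0$ and $h_t-h_{t+1}\ge q(\gamma_t)>0$, which is the first claim. The step-size $\gamma_t$ maximizes $q$ on $[0,\gamma_t^{\max}]$. On a good step, either this interval contains $I$ or $\gamma_t$ is the unconstrained maximizer of $q$. Therefore

$$h_t-h_{t+1}\ge q(\xi)\ge\xi cG-\frac{L_tR^2}{2}\xi^2\qquad\text{for all }\xi\in I.\tag{8}$$

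*Upper bound on the suboptimality.* If $w=0$ there is nothing left to prove, so let $w>0$. Then $\mathcal D$ is a subspace or a polytope (by Appendix D if $\mathcal A$ is infinite), and $f$ has a minimizer $x^\star$ on it. Put $e=x^\star-x_t$. By (1), $\langle r_t,e\rangle\ge h_t>0$.

For the FW variants, $G\ge\langle r_t,e\rangle$, since $x^\star\in\operatorname{conv}(\mathcal A)$ and $x_t\in\operatorname{conv}(\mathcal S_t)$. For AdaMP, $G\ge g_t>0$. Hence

$$\theta:=\frac{\langle r_t,e\rangle}{G}\in I.\tag{9}$$

Moreover,

$$w\theta\le\|e\|.\tag{10}$$

For the FW variants this is Lemma 1. For AdaMP, let $u$ be the orthogonal projection of $r_t$ onto $\operatorname{lin}(\mathcal A)$. Then (5) gives $w\|u\|\le G$, so $w\langle r_t,e\rangle=w\langle u,e\rangle\le G\|e\|$.

Strong convexity (1) and inequality (10) now give

$$h_t\le\langle r_t,e\rangle-\frac\mu2\|e\|^2\le\theta G-\frac{\mu w^2}{2}\theta^2.\tag{11}$$

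*Matching the bounds.* Comparing (3) with (1) at the distinct points $x_t$ and $x_{t+1}$ shows that $\mu\le L_t$. Since also $w\le R$, we have $\kappa\le1$, and so $\xi=c\kappa\theta$ lies in $I$. For this $\xi$, inequalities (8) and (11) yield

$$h_t-h_{t+1}\ \ge\ c^2\kappa\Big(\theta G-\frac{\mu w^2}{2}\theta^2\Big)\ \ge\ c^2\kappa\,h_t.\qquad\blacksquare\tag{12}$$

## Appendix D: Infinite sets of atoms

This appendix uses only Definition 1 and three textbook facts about convex sets in $\mathbb R^p$ (Rockafellar, 1970, §§11, 17, 18).

- Every point of a convex set lies in the relative interior of one of its faces.
- If $\mathcal K$ is convex and $a\in\operatorname{aff}(\mathcal K)$ is not in the relative interior of $\mathcal K$, then some unit vector $u$ parallel to $\operatorname{aff}(\mathcal K)$ satisfies $\langle u,z\rangle\le\langle u,a\rangle$ for all $z\in\mathcal K$.
- The convex hull of a compact set is compact. It is the convex hull of its extreme points, and these belong to the original set.

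**Proposition 1.** *If $\mathcal A$ is bounded and $w=\operatorname{PWidth}(\mathcal A)>0$, then $\operatorname{conv}(\mathcal A)$ is a polytope.*

*Proof.* Let $a$ be an extreme point of $\mathcal P=\operatorname{conv}(\overline{\mathcal A})$, and let $\mathcal T=\{v\in\mathcal A:\|v-a\|<w\}$. Since $a\in\overline{\mathcal A}$, we have $a\in\overline{\mathcal T}$. We claim that $\mathcal T=\{a\}$.

Otherwise $\mathcal T$ has at least two points. Let $\mathcal S\subseteq\mathcal T$ be an affine basis of $\operatorname{aff}(\mathcal T)$, and let $x$ be its barycenter. Let $\mathcal K$ be the face of $\operatorname{conv}(\mathcal A)$ with $x$ in its relative interior. Then $\mathcal S\subseteq\mathcal K$, so $\dim\mathcal K\ge1$ and $a\in\operatorname{aff}(\mathcal K)$.

Being extreme in $\mathcal P$, the point $a$ is not in the relative interior of $\mathcal K$. Take $u$ from the second fact. Since $x$ is in the relative interior, $u\in\operatorname{cone}(\mathcal K-x)$, and $(\mathcal K,x,\mathcal S,u)$ is admissible. Thus $w\le\max_{v\in\mathcal S}\langle u,a-v\rangle<w$, a contradiction.

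The extreme points of $\mathcal P$ are therefore atoms at mutual distance at least $w$. By boundedness there are finitely many, and their convex hull $\mathcal P$ equals $\operatorname{conv}(\mathcal A)$. $\blacksquare$

## Appendix E: Bad steps and the global rate

The counting arguments below are those of Lacoste-Julien and Jaggi (2015). We include them for completeness.

*Proof of Corollary 1.* The bound on $h_t$ follows from Theorem 1 and $L_t\le\max\{\tau L,L_{-1}\}$.

*Number of good steps.* AdaMP has no bad steps. In AdaAFW, a bad step removes an atom from the active set and adds none, while a good step adds at most one. Hence $1\le|\mathcal S_t|\le1+N_t-(t-N_t)$, which gives $N_t\ge t/2$.

For AdaPFW, let $m=|\mathcal A|$. A bad step either merges two weights or moves one weight to an inactive atom. Within a run of consecutive bad steps, the iterates with $k$ active atoms therefore share the same multiset of weights. These iterates are distinct because $f$ strictly decreases, so there are at most $m!/(m-k)!$ of them. The run thus has length at most $\sum_{k=1}^m m!/(m-k)!\le3\,m!$. The first step is good, since $\gamma_0^{\max}=1$, so every maximal run follows a good step. Hence $t\le(3\,m!+1)N_t$.

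*Positivity of $\rho$.* The function $u\mapsto\sup_{s\in\mathcal B}\langle u,s\rangle$ is a norm on $\operatorname{lin}(\mathcal A)$. Its minimum on the unit sphere of that space, which is $\operatorname{mDW}(\mathcal B)$, is therefore positive.

For finite $\mathcal A$, only finitely many pairs $(\mathcal K,\mathcal S)$ occur in (4). Fix one, and let $\mathcal E=\{s-v:s\in\mathcal K\cap\mathcal A,\ v\in\mathcal S\}$. Since $\mathcal K=\operatorname{conv}(\mathcal K\cap\mathcal A)$ and $x\in\operatorname{conv}(\mathcal S)$, every admissible $u$ lies in the closed convex cone generated by $\mathcal E$. A unit vector $u=\sum_{z\in\mathcal E}\lambda_zz$ with $\lambda_z\ge0$ satisfies $1=\sum_z\lambda_z\langle u,z\rangle$, so $\max_{z\in\mathcal E}\langle u,z\rangle>0$. By compactness, this maximum is bounded away from zero over the unit vectors of the cone. Hence $\operatorname{PWidth}(\mathcal A)>0$. $\blacksquare$
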